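\documentclass[final]{siamltex}

\usepackage[left=3.3cm,top=2cm,right=3.2cm]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}

\title{Short filters force quadratic sampling in sparse Fourier analysis:
a sharp threshold assuming Learning with Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse Fourier algorithm RA$\ell$SFA of Zou, Gilbert, Strauss and Daubechies uses filters with very few taps, and its observed cost for $B$ modes grows like $B^2\log N$. We determine the best sampling cost that such filters allow for noisy signals. A \emph{$q$-window algorithm} repeatedly chooses a pattern of at most $q$ points, and is shown a uniformly random translation together with the signal on the translated pattern. We work on $\Z_N^d$ with $N$ prime, and with $d$, $B$ and the other parameters polynomially bounded in $\log N$. Our lower bounds concern polynomial-time algorithms and assume that Learning with Errors is hard.

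For one mode of amplitude $a$ in unit white Gaussian noise, with $q\ge2$ and $qa\to0$, there is a sharp threshold at $2d\ln N/((q-1)a^4)$ samples. Above it, averaging periodograms finds the mode. Below it, every adaptive algorithm has negligible success probability, even if independent random samples are free. For arbitrary signals and a small constant $c$, locating the modes that carry a fraction $\eta$ of the energy takes $\Theta(d\log N/(\eta^2q))$ samples when $2\le q\le c/\eta$. A $B$-term approximation with excess squared error $\epsilon\|S\|^2$ takes $\Theta(B^2d\log N/(\epsilon^2q))$ samples, apart from independent random ones, when $\epsilon\le c$ and $2\le q\le c\sqrt B/\epsilon$. Without the limit on time, the dependence on $1/\eta$ and on $B$ is at most linear.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{SHORT FILTERS FORCE QUADRATIC SAMPLING}{SHORT FILTERS FORCE QUADRATIC SAMPLING}

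\section{Introduction}

Let $S$ be a complex signal on $\Z_N$, or on the grid $\Z_N^d$, and let $R^B_{opt}$ be the sum of the $B$ largest terms of its Fourier expansion. A sparse Fourier algorithm reads a few values of $S$ and returns a $B$-term sum $R$ with
\begin{equation}\label{eq:mult}
\|S-R\|^2\le(1+\epsilon)\|S-R^B_{opt}\|^2 .
\end{equation}
Algorithms whose time is polynomial in $B$, $1/\epsilon$ and $\log N$ go back to \cite{GL,KM,Mansour,GGIMS}.

Zou, Gilbert, Strauss and Daubechies \cite{ZGSD} turned the method of \cite{GGIMS} into a practical program, RA$\ell$SFA. One of their main changes concerns the filters. Their analysis asks for about $1/\eta$ taps to isolate a mode that carries a fraction $\eta$ of the energy. Their program uses three taps for small $B$, and five taps were enough for $B=64$ \cite[\S3.4]{ZGSD}. They measured a cost of order $B^2\log N$, and they regard the quadratic growth in $B$ as the chief drawback of the method.

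Later algorithms need a number of samples that is nearly linear in $B$ \cite{GMS,HIKP,Kap,CL}. They read the signal on large sets of correlated points. It is natural to ask whether one could keep the short filters of \cite{ZGSD} and remove the quadratic cost in another way, for instance by placing the taps adaptively or by replacing the energy comparisons with a better decoder.

The known sampling lower bounds do not answer this question. They are of order $B\log(N/B)$ for nonadaptive algorithms \cite{PW} and $B\log(N/B)/\log\log N$ for adaptive ones \cite{HIKP}. In fact no information-theoretic argument can answer it. With no filter at all, $O(B\epsilon^{-2}\log N)$ random samples determine every coefficient to within $\epsilon\|S\|/\sqrt B$, provided that one has the time to examine all $N$ frequencies. On the computational side, the closest result that we know is the observation that finding large coefficients from \emph{independent} random samples would solve the Learning with Errors problem (LWE); see Galbraith, Laity and Shani \cite{GLS}. That is the case of one tap. With two taps the problem is already solvable in polynomial time, so what remains is to find the right polynomial.

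Our main result finds it, assuming that LWE is hard, for prime $N$ and parameters polynomial in $\log N$. We consider any polynomial-time algorithm that reads $S$ on randomly translated patterns, which we call windows. The resource that matters is the number of \emph{pairs} of samples that share a window. Suppose that modes of small amplitude $a$ are placed in unit white noise, and that the windows have $o(1/a)$ points. Then $(1-o(1))\,a^{-4}d\ln N$ pairs are needed to find even one mode. For a single mode, an efficient algorithm attains this bound, including its constant. For arbitrary signals we obtain upper and lower bounds that match up to a constant factor, in the ranges of window sizes given in Theorem~\ref{thm:general}.

The order $a^{-4}$ is familiar from semi-coherent detection, where the powers of short segments are added and the phase between segments is discarded \cite{BC}. Related tradeoffs appear in Toeplitz covariance estimation \cite{ELMM}, where the segments are independent by definition. In our setting the position of each window is known, so the phase information is present, and with unlimited time it brings the cost down to order $a^{-2}$. We prove that an efficient algorithm gains nothing from it, to leading order. The resulting gap between linear and quadratic cost resembles the one that Berthet and Rigollet \cite{BR} derived for sparse principal components from the planted clique hypothesis.

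The proof borrows three tools from lattice cryptography: lossy pseudorandom matrices \cite{GKPV,AKPW}, the exchange of modulus for dimension through digits \cite{BLPRS}, and the R\'enyi divergence \cite{BLLSS}. Applied directly, a lossy translation hides the frequency at only one point of a window. The other points still reveal information of order $a^2$ each, and only a linear bound follows. The new step is Lemma~\ref{lem:split}. It writes the law of a window as a mixture in which every first-order term can be hidden, as can the part of each second-order term that depends on the translation.

\textbf{A Motivating Example.} Take $B$ modes of equal amplitude at random frequencies in $\Z_N$, and add white Gaussian noise with the same total energy as the modes. This is one of the kinds of test signal used in \cite{ZGSD}. Let $B\to\infty$ with $B\le(\log N)^{O(1)}$. A three-tap isolation filter followed by a three-tap group testing filter reads windows of at most nine points. Under LWE, Theorem~\ref{thm:lower} shows that a polynomial-time algorithm with such windows needs
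\[
(1/4-o(1))\,B^2\ln N
\]
samples to find any one of the modes. Exhaustive search finds all of them from $O(B\log N)$ samples.

\textbf{Notation and Terminology.} Throughout, $N$ is prime, $G=\Z_N^d$ and $\lambda=\ln|G|=d\ln N$. We write $\T=\mathbb{R}/\Z$, and $|x|_\T$ is the distance from $x$ to the nearest integer. Put $e(x)=e^{2\pi ix}$ and $\chi_\omega(t)=e(\omega\cdot t/N)$. We normalize by averages over $G$, so that $\hat S(\omega)=\E_t\,S(t)\overline{\chi_\omega(t)}$ and $\|S\|^2=\E_t|S(t)|^2=\sum_\omega|\hat S(\omega)|^2$. A frequency $\omega$ of a nonzero signal is \emph{$\eta$-significant} if $|\hat S(\omega)|^2\ge\eta\|S\|^2$. The kernel $D_L(x)=L^{-1}\sum_{k=0}^{L-1}e(kx)$ satisfies $|D_L(x)|\le\min(1,1/(2L|x|_\T))$.

Unless stated otherwise, limits are taken as $N\to\infty$ with $d\le(\log N)^{O(1)}$. A quantity is \emph{polynomial} if it is $\lambda^{O(1)}$ and \emph{negligible} if it is eventually smaller than every power of $1/\lambda$. The parameters $B$, $q$, $1/a$, $1/\rho$, $1/\eta$ and $1/\epsilon$ may depend on $N$, are known to the algorithm, and are always polynomial. We treat real numbers as exact. An algorithm reads only polynomially many bits, and each distribution below can be sampled to that precision in polynomial time with negligible statistical error.

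\textbf{Organization.} Section~\ref{sec:results} describes the model and the test signals, and states the results. Section~\ref{sec:analysis} proves the lower bounds and then gives the matching algorithms. Section~\ref{sec:conclusion} lists the cases that remain open.

\section{Testbed and Results}\label{sec:results}

\subsection{Windows}

To read a \emph{window} of size $q$, an algorithm names distinct points $\tau_1,\dots,\tau_q\in G$. A fresh $t$ is then drawn uniformly from $G$, and the algorithm receives
\[
t,\quad S(t+\tau_1),\ \dots,\ S(t+\tau_q).
\]
It has no other access to $S$. Each pattern may depend on everything seen so far, and the algorithm may store and process the answers in any way. Its output is a list of frequencies, possibly with coefficients.

A \emph{$q$-window algorithm} uses only windows of size at most $q$. A sample is \emph{single} if its window has size one, and \emph{linked} otherwise. If the windows have sizes $q_1,q_2,\dots$, the \emph{pair count} is $\sum_i\binom{q_i}{2}$. A $q$-window algorithm with $m$ linked samples has pair count at most $m(q-1)/2$. All budgets are required to hold on every run.

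The one-dimensional RA$\ell$SFA is of this kind. Its norm estimates evaluate, at uniformly random points, a signal obtained from the residual $S-R$ by modulations, dilations and two convolutions. If the two filters have $n_1$ and $n_2$ taps, one evaluation reads a window of size at most $n_1n_2$, and the values of $R$ are computed from $t$. Its coefficient estimates use single samples or short progressions with a random start. The higher-dimensional version in \cite{ZGSD} freezes some coordinates during a group test, so it fits the model only with larger windows.

\subsection{Test Signals and the Hardness Assumption}

For $B\ge1$ and $a,\rho\in(0,1]$, the test signal is
\begin{equation}\label{eq:test}
S(t)=\xi_t\Big(a\sum_{j=1}^B\chi_{\omega_j}(t)+g_t\Big),\qquad t\in G .
\end{equation}
The $\omega_j$ are uniform in $G$. The $g_t$ are circular complex Gaussians with $\E|g_t|^2=1$. Each $\xi_t$ equals $1$ with probability $\rho$ and $0$ otherwise. All of these are independent, and they are fixed before the algorithm starts. For $\rho=1$ we have $B$ random modes in white noise.

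\begin{assumption}[LWE]\label{as:lwe}
Fix an integer $K\ge2$, and let $Q=Q(\ell)$ be the least prime that is at least $\ell^K$. There are error distributions on the integers in $[-\ell,\ell]$ such that, for every $M=\ell^{O(1)}$, circuits of size $\ell^{O(1)}$ have only negligible advantage in distinguishing
\[
(b_i,\ \sigma\cdot b_i+f_i \bmod Q)_{i\le M}
\]
from a uniformly random sequence. Here $\sigma$ and the $b_i$ are uniform in $\Z_Q^\ell$, the $f_i$ are errors, and all are independent.
\end{assumption}

This is the standard decision form of LWE with polynomial modulus, assumed for every fixed $K$. For rounded Gaussian errors of width $3\sqrt\ell$, Regev \cite{Regev} derives it from the worst-case quantum hardness of approximating lattice problems within polynomial factors.

Some assumption is unavoidable at present. If $\mathrm{P}=\mathrm{NP}$, the exhaustive search mentioned in the introduction can be done in polynomial time, and no linked samples are needed.

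\subsection{Results for Random Modes in Noise}

\begin{theorem}\label{thm:lower}
Assume LWE. For every $\nu\in(0,1)$ there is a $c\in(0,1)$ with the following property. Let $a\le c$. Suppose that a polynomial-time algorithm reads the signal \eqref{eq:test} through windows of size at most $c/(a\rho)$, with pair count at most
\[
(1-\nu)\,\frac{\lambda}{a^4\rho^2}.
\]
Then the probability that its output contains any of $\omega_1,\dots,\omega_B$ is negligible.
\end{theorem}

The constant $c$ does not depend on the exponent of the running time. Single samples contribute no pairs, so the algorithm may take any polynomial number of them. The leading constant $1$ cannot be increased, as the next theorem shows.

\begin{theorem}\label{thm:sharp}
Let $B=\rho=1$ in \eqref{eq:test}, and let $q\ge2$ with $qa\to0$. Fix $\nu\in(0,1)$ and put
\[
m^*=\frac{2\lambda}{(q-1)a^4}.
\]
\begin{enumerate}
\item[(a)] Assuming LWE, a polynomial-time $q$-window algorithm with at most $(1-\nu)m^*$ linked samples finds $\omega_1$ with only negligible probability.
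\item[(b)] There is a nonadaptive polynomial-time $q$-window algorithm that finds $\omega_1$ with probability $1-o(1)$ from at most $(1+\nu)m^*$ samples in all.
\end{enumerate}
\end{theorem}

Thus, for a budget of $m$ samples in this range, the largest tolerable ratio of noise to amplitude is asymptotic to $(m(q-1)/(2\lambda))^{1/4}$. This agrees qualitatively with \cite[\S2.1.2]{ZGSD}, where the success rate falls abruptly as the noise grows, at a level that moves only slightly with $N$.

\subsection{Results for Arbitrary Signals}

For approximation we use the guarantee
\begin{equation}\label{eq:add}
\|S-R\|^2\le\|S-R^B_{opt}\|^2+\epsilon\|S\|^2 .
\end{equation}
It follows from \eqref{eq:mult}, so our lower bound applies to \eqref{eq:mult} as well. Our upper bound is for \eqref{eq:add}. The two guarantees agree, up to a constant factor in $\epsilon$, when a fixed fraction of the energy lies outside the largest $B$ modes.

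\begin{theorem}\label{thm:general}
There is an absolute constant $c'>0$ for which the following holds for all large $N$. The lower bounds assume LWE, and apply to polynomial-time $q$-window algorithms that succeed with probability at least $2/3$ on every signal. The upper bounds are unconditional, and are attained by nonadaptive polynomial-time $q$-window algorithms with success probability $1-o(1)$.
\begin{enumerate}
\item[(a)] Let $2\le q\le c'/\eta$. To output a list that contains every $\eta$-significant frequency, at least $\lambda/(9\eta^2q)$ linked samples are necessary, and $O(\lambda/(\eta^2q))$ samples in all are sufficient.
\item[(b)] Let $\epsilon\le c'$ and $2\le q\le c'\sqrt B/\epsilon$. To output a $B$-term sum $R$ that satisfies \eqref{eq:add}, at least $B^2\lambda/(9\epsilon^2q)$ linked samples are necessary. It is sufficient to take $O(B^2\lambda/(\epsilon^2q))$ samples and a further $O(B\epsilon^{-2}\log\lambda)$ single samples.
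\end{enumerate}
\end{theorem}

For windows of bounded size, the total in (b) is $\Theta(B^2\epsilon^{-2}d\log N)$. This matches both the growth $B^2\log N$ measured in \cite{ZGSD} and the factor $\epsilon^{-2}$ in the bound stated there.

\section{Theoretical Analysis and Techniques}\label{sec:analysis}

The lower bound comes from a simulator that knows the frequency and answers the algorithm's requests. It takes some of its randomness from a sequence $s_1,s_2,\dots\in G$. When this sequence is uniform, the answers have the correct law. When it is replaced by a suitable pseudorandom sequence, the answers carry too little information to identify the frequency. A successful algorithm would therefore tell the two sequences apart.

Sections~\ref{sec:polar} and \ref{sec:split} analyze one window, Section~\ref{sec:lossy} constructs the sequence, and Section~\ref{sec:sim} completes the lower bounds. Sections~\ref{sec:digits} to \ref{sec:general} give the algorithms. We write $\gamma=a^2\rho$.

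\subsection{Set-up}\label{sec:polar}

Let $B=1$ and $\omega=\omega_1$. By rotation invariance of the noise, $S(t)$ has the law of $\chi_\omega(t)\xi_t(a+g_t)$. Write $S(t)=r\,e(\psi)$, with $\psi$ uniform if $r=0$. The law of the radius $r$ depends on neither $\omega$ nor $t$. Given $r$, the phase error $\varphi=\psi-\omega\cdot t/N$ has the density
\[
1+h(\varphi)=\frac{\exp(z\cos2\pi\varphi)}{I_0(z)},\qquad z=2ar,
\]
on $\T$. Here $I_0(z)=\int_\T\exp(z\cos2\pi\varphi)\,d\varphi$ lies between $1$ and $\min(e^z,e^{z^2/4})$. Put $w=2ze^z$. Then
\begin{equation}\label{eq:h}
\int_\T h=0,\qquad |h|\le w,\qquad |h'|\le\pi w,\qquad |h(\varphi)-z\cos2\pi\varphi|\le w^2 .
\end{equation}
The bounds on $h$ and $h'$ follow from $e^{-2z}\le1+h\le e^z$. For the last bound, dropping the denominator changes $1+h$ by at most $z^2e^z/4$, and the Taylor remainder of the numerator is at most $z^2e^z/2$.

Since $a\le1$ and $r\le\xi_t(1+|g_t|)$, we also have, with absolute constants,
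\begin{equation}\label{eq:mom}
\E w^k=O(\rho a^k)\quad(1\le k\le5),\qquad \E z^2=4\gamma(1+a^2).
\end{equation}

\subsection{Split a Window}\label{sec:split}

A window of size $q$ has independent radii $r_1,\dots,r_q$, with associated $z_j$, $w_j$ and $h_j$. Given the radii, its phase errors have the density
\[
P(\varphi)=\prod_{j=1}^q\big(1+h_j(\varphi_j)\big)
\]
on $\T^q$. We shall write it as a mixture
\begin{equation}\label{eq:mix}
P(\varphi)=p_0P_0(\varphi)+\sum_Jp_J\,A_J\Big(\sum_{j\in J}\varphi_j\Big).
\end{equation}
Here $J$ runs over the subsets of $\{1,\dots,q\}$ of size one or two, $A_J$ is a probability density on $\T$, and $P_0$ is a probability density on $\T^q$. The component $J$ involves $\omega$ only through its product with the one point $\sum_{j\in J}(t+\tau_j)$. The aim is to make $P_0$ nearly uniform.

\begin{algorithm}\label{alg:split} {\sc Split a Window}\\
Input: the radii and a small constant $c>0$. Put $W=\sum_jw_j$ and $\zeta=c^{1/4}$. Use the first case that applies. Weights that are not mentioned are zero.
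\begin{enumerate}
\item If at most one radius is nonzero, let $j$ be its index, or $1$ if there is none. Set $p_{\{j\}}=1$ and $A_{\{j\}}=1+h_j$.
\item If $W\le\zeta$, set
\[
p_{\{j\}}=w_j,\quad A_{\{j\}}=1+h_j/w_j,\qquad
p_{\{i,j\}}=z_iz_j/2,\quad A_{\{i,j\}}(x)=1+\cos2\pi x,
\]
where $0/0=0$. Set $p_0=1-\sum_Jp_J$ and $P_0=1+V/p_0$, where
\[
V(\varphi)=P(\varphi)-1-\sum_jh_j(\varphi_j)-\sum_{i<j}\frac{z_iz_j}{2}\cos2\pi(\varphi_i+\varphi_j).
\]
\item Otherwise set $p_0=1$ and $P_0=P$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:split}
For every $\alpha\in(0,1]$ there is a $c\in(0,1)$ such that the following holds whenever $a\le c$ and $qa\rho\le c$. Algorithm~{\rm\ref{alg:split}} produces a mixture of probability densities satisfying \eqref{eq:mix}. With expectations taken over the radii,
\begin{align}
\E\sum_Jp_J\sup|A_J'|&\le7,\label{eq:smooth}\\
\E\Big[p_0\Big(\int P_0^{1+\alpha}-1\Big)\Big]&\le\alpha(1+\alpha)^2\binom q2\gamma^2.\label{eq:renyi}
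\end{align}
\end{lemma}

\begin{proof}
In this proof $o(\cdot)$ refers to $c\to0$, uniformly in $a$, $\rho$ and $q$. Note that $\E W=O(c)$ and $q\gamma\le c^2$.

The identity \eqref{eq:mix} holds by construction, and the $A_J$ are densities by \eqref{eq:h}. In case 2 we have $z_j\le w_j/2$, so $\sum_{i<j}p_{\{i,j\}}\le W^2/16$. It follows that
\[
p_0\ge1-2\zeta,\qquad |V|\le e^W-1-W+W^2/16\le\zeta^2 .
\]
Thus $|P_0-1|\le\zeta$ once $\zeta\le1/3$. Since $\int V=0$, the function $P_0$ is a density. In every case $\sum_Jp_J\sup|A_J'|\le2\pi+\pi W$, which gives \eqref{eq:smooth}.

If $q=1$, then case 1 always applies and \eqref{eq:renyi} is trivial. Let $q\ge2$ and put $\Gamma=\binom q2\gamma^2$. For a set $I$ of indices put $w_I=\prod_{j\in I}w_j$, and let $\mu=\E w^2=O(\gamma)$. Since $\binom qk\le\binom q2\binom{q-2}{k-2}$ for $k\ge2$,
\begin{equation}\label{eq:high}
\sum_{|I|\ge3}\E w_I^2\le\binom q2\mu^2\big((1+\mu)^{q-2}-1\big)=o(\Gamma).
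\end{equation}

\emph{The contribution of case 2.} Define $V$ by the same formula for all values of the radii. Then $V=\sum_{|I|\ge2}V_I$, where $V_I=\prod_{j\in I}h_j$ for $|I|\ge3$ and
\[
V_{\{i,j\}}=h_ih_j-\tfrac12z_iz_j\cos2\pi(\varphi_i+\varphi_j).
\]
Each $V_I$ depends only on the variables in $I$ and has mean zero in each of them. The $V_I$ are therefore orthogonal. By \eqref{eq:h} and the product formula for cosines,
\[
\big|V_{\{i,j\}}-\tfrac12z_iz_j\cos2\pi(\varphi_i-\varphi_j)\big|\le w_i^2w_j+w_iw_j^2 .
\]
By \eqref{eq:mom}, the cosine term has mean square $(\E z^2)^2/8=2\gamma^2(1+a^2)^2$, and the right side has mean square $O(a^2\gamma^2)$. Together with \eqref{eq:high}, this gives
\[
\E\int V^2\le(2+o(1))\,\Gamma .
\]
For $|u|\le\zeta$, Taylor's theorem gives
\[
(1+u)^{1+\alpha}\le1+(1+\alpha)u+\frac{\alpha(1+\alpha)}{2(1-\zeta)}u^2 .
\]
Apply this with $u=V/p_0$, and use $\int V=0$ and $p_0\ge1-2\zeta$. We find that case 2 contributes at most $(\alpha(1+\alpha)+o(1))\Gamma$ to \eqref{eq:renyi}.

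\emph{The contribution of case 3.} Let $\mathcal B$ be the event that this case applies. By Jensen's inequality for the probability density $P$,
\[
\int P^{1+\alpha}\le\Big(\int P^2\Big)^\alpha\le\int P^2\le1+\sum_{I\ne\emptyset}w_I^2 .
\]
We show that $\sum_{I\ne\emptyset}\E[w_I^2;\mathcal B]=o(\Gamma)$. The sets with $|I|\ge3$ are covered by \eqref{eq:high}. For $|I|=2$ we use $W>\zeta$:
\[
\E[w_1^2w_2^2;\mathcal B]\le\zeta^{-1}\E[w_1^2w_2^2W]=O\big(\zeta^{-1}\gamma^2(a+qa\rho)\big)=o(\gamma^2).
\]
For $|I|=1$, put $W'=W-w_1$, which is independent of $w_1$. On $\mathcal B$, either $W'>\zeta/2$, or else $w_1>\zeta/2$ and some other radius is nonzero. We have $\E W'\le\zeta/4$ for small $c$, and
\[
\E(W'-\E W')^4=O(q\rho a^4+q^2\gamma^2)=O(c^2q\gamma).
\]
Hence $\Pr(W'>\zeta/2)=O(c^2q\gamma/\zeta^4)=O(cq\gamma)$. Some other radius is nonzero with probability at most $q\rho$. Therefore
\[
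\E[w_1^2;\mathcal B]\le\mu\cdot O(cq\gamma)+8\zeta^{-3}\,\E w^5\cdot q\rho
=O\big((c+c^{1/4})\,q\gamma^2\big).
\]
Summing over the $q$ indices gives $o(q^2\gamma^2)=o(\Gamma)$.

Case 1 contributes nothing. The total is at most $(\alpha(1+\alpha)+o(1))\Gamma$, which proves \eqref{eq:renyi} for small $c$.
\qquad\end{proof}

The components with $|J|=2$ are needed only for the exact constant. Without them the bound \eqref{eq:renyi} would double.

\subsection{Lossy Translations}\label{sec:lossy}

The next lemma carries the lossy matrices of \cite{GKPV,AKPW} over to $G$. It is the only place where LWE is used.

\begin{lemma}\label{lem:lossy}
Assume LWE, and fix $\alpha\in(0,1)$ and $K\ge1$. Let $M=\lceil\lambda^K\rceil$. For large $N$ there are a set $X\subseteq G$, which can be sampled uniformly in polynomial time, and a random sequence $s=(s_1,\dots,s_M)\in G^M$, with two properties.
\begin{enumerate}
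\item[(i)] Polynomial-size circuits distinguish $s$ from a uniform sequence with only negligible advantage.
\item[(ii)] For every possible value of $s$, the set $X$ can be divided into at most $|X|e^{-(1-\alpha)\lambda}$ classes so that any $x,x'$ in one class satisfy
\[
|(x-x')\cdot s_i/N|_\T\le\lambda^{-K}\qquad(1\le i\le M).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $K'=\lceil3(K+3)/\alpha\rceil$ and $\ell=\lfloor\alpha\lambda/(3K'\ln\lambda)\rfloor$. Let $Q$ be the least prime that is at least $\ell^{K'}$, and put $k=\lfloor\log_QN\rfloor-1$ and $n=dk$. Then $\ln Q=(1+o(1))K'\ln\lambda$. Since $d\le(\log N)^{O(1)}$, we have $k\to\infty$, and so
\[
n\ln Q=(1-o(1))\lambda,\qquad \ell\ln Q=(\alpha/3+o(1))\lambda .
\]
Let $X$ consist of the points $x$ with coordinates $x_l=\sum_{j=0}^{k-1}x_{lj}Q^j$, where the digits are integers with $0\le x_{lj}<Q^{1-\alpha/3}$. Write $\bar x\in\Z^n$ for the vector of digits. We have $|X|\ge Q^{n(1-\alpha/3)}$, and hence $Q^\ell\le|X|e^{-(1-\alpha)\lambda}$ for large $N$.

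To a vector $v\in\{0,\dots,Q-1\}^n$ we attach a random point $s(v)\in G$ as follows. Draw $U_1,\dots,U_d$ uniformly from $[0,1)$ and set
\[
y_l=\sum_{j=0}^{k-1}v_{lj}Q^{-j-1}+Q^{-k}U_l,\qquad s(v)_l=\lfloor Ny_l\rfloor .
\]
If $v$ is uniform, then $y$ is uniform in $[0,1)^d$, so $s(v)$ is uniform in $G$. Let $x\in X$. Because $x_l\le N/Q$, we have $|x\cdot s(v)/N-x\cdot y|\le d/Q$. Also $|Q^jy_l-v_{lj}/Q|_\T\le1/Q$. Thus
\begin{equation}\label{eq:digits}
|x\cdot s(v)/N-\bar x\cdot v/Q|_\T\le d/Q+nQ^{-\alpha/3}.
\end{equation}

Now draw a uniform matrix $\Sigma\in\Z_Q^{n\times\ell}$, uniform vectors $b_i\in\Z_Q^\ell$, and vectors $f_i\in[-\ell,\ell]^n$ of independent LWE errors. Put
\[
v_i=\Sigma b_i+f_i\bmod Q,\qquad s_i=s(v_i).
\]
Each of the $n$ coordinates of the sequence $(v_i)$, together with $(b_i)$, is an LWE instance whose secret is a row of $\Sigma$. The other coordinates can be generated from $(b_i)$. We may therefore replace the coordinates by uniform ones, one at a time, and each replacement changes the acceptance probability of a circuit negligibly. Since $n\le\lambda\le\ell^2$ for large $N$, this proves (i).

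For (ii), classify $x$ by the value of $\Sigma^{\mathsf T}\bar x\in\Z_Q^\ell$. There are at most $Q^\ell$ classes. By \eqref{eq:digits} and the bound $|\bar x\cdot f_i|\le n\ell Q^{1-\alpha/3}$,
\[
\big|x\cdot s_i/N-(\Sigma^{\mathsf T}\bar x)\cdot b_i/Q\big|_\T
\le d/Q+n(\ell+1)Q^{-\alpha/3}\le2\lambda^2\ell^{-K-3}.
\]
The right side is at most $\lambda^{-K}/2$ for large $N$, because $\ell=\lambda^{1-o(1)}$.
\qquad\end{proof}

\subsection{Simulation and the Lower Bounds}\label{sec:sim}

\begin{algorithm}\label{alg:sim} {\sc Simulator}\\
Input: a sequence $s\in G^M$. Draw $\omega_0\in G$ and $x\in X$ uniformly, and put $\omega=\omega_0+x$. Run the given window algorithm, and answer its $i$-th request $\tau_1,\dots,\tau_q$ as follows.
\begin{enumerate}
\item Draw the radii $r_1,\dots,r_q$ and apply Algorithm~{\rm\ref{alg:split}}. Draw a label, which is $0$ with probability $p_0$ and $J$ with probability $p_J$.
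\item If the label is $0$, draw $t$ uniformly and $\varphi$ from $P_0$. Put $\psi_j=\varphi_j+\omega\cdot(t+\tau_j)/N$.
\item If the label is $J$, let $t$ be the solution of $\sum_{j\in J}(t+\tau_j)=s_i$. Draw $\psi\in\T^q$ from the density $A_J\big(\sum_{j\in J}\psi_j-\omega\cdot s_i/N\big)$.
\item Return $t$ and the values $r_je(\psi_j)$.
\end{enumerate}
Accept if the final list contains $\omega$.
\end{algorithm}

The equation in step 3 has a unique solution because $N$ is odd. The density $P_0$ is either bounded by $2$ or a product of one-dimensional densities, so the simulator runs in polynomial time.

{\em Proof of Theorem~{\rm\ref{thm:lower}}.}
By symmetry, and because $B$ is polynomial, it is enough to show that $\omega_1$ is found with negligible probability. An algorithm with access to a one-mode signal can choose $\omega_2,\dots,\omega_B$ itself and add those modes to each nonzero sample. We may therefore assume that $B=1$.

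Put $\alpha=\nu/5$ and take $c$ from Lemma~\ref{lem:split}. Let $T=\lambda^{K_0}$ bound the running time, and hence also the number of samples and the length of the list. Fix any $K>\max(K_0,1)$ and take $X$ and $M$ from Lemma~\ref{lem:lossy}. We halt the algorithm before it would exceed any of its budgets, so that these hold whatever answers it receives.

\emph{Uniform input.} Suppose that $s$ is uniform. In both steps 2 and 3, the translation $t$ is then uniform and independent of $\omega$, the past, the radii and the label. In step 3 the phase errors $\varphi_j=\psi_j-\omega\cdot(t+\tau_j)/N$ have the density $A_J(\sum_{j\in J}\varphi_j)$. By \eqref{eq:mix}, the phase errors given $t$ and the radii therefore have the density $P$.

So each window has the law of a window of \eqref{eq:test} with fresh noise, and $\omega$ is uniform in $G$. This differs from the true experiment only if two windows overlap, which has probability at most $T^2/|G|$. The acceptance probability thus equals the true success probability, up to a negligible error. By Lemma~\ref{lem:lossy}(i), the same holds when $s$ is the lossy sequence.

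\emph{Lossy input.} Fix a value of the lossy sequence, its partition of $X$, the point $\omega_0$ and the coins of the algorithm. Choose a representative of each class. Modify step 3 by using $\omega_0+x^*$ in place of $\omega$, where $x^*$ represents the class of $x$. Shifting the argument of $A_J$ by $\theta$ changes the law of $\psi$ by at most $\frac12|\theta|_\T\sup|A_J'|$ in total variation. By \eqref{eq:smooth} and Lemma~\ref{lem:lossy}(ii), the modification changes the acceptance probability by at most $4T\lambda^{-K}$.

Let $\mathbb P_x$ be the law of the modified transcript, which records the radii, the label, $t$ and $\psi$ for every window. Let $\mathbb P^*_x$ be the law obtained by also drawing $\psi$ uniformly in step 2. Then $\mathbb P_x^*$ depends only on the class of $x$. The likelihood ratio $\Lambda=d\mathbb P_x/d\mathbb P_x^*$ is a product with one factor for each window. This factor is $P_0(\varphi)$ if the label is $0$, and is $1$ otherwise.

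The size $q_i$ of the $i$-th window is determined by the past. Under $\mathbb P_x^*$, given the past, the $(1+\alpha)$-th power of the $i$-th factor has mean
\[
1+\E\Big[p_0\Big(\int P_0^{1+\alpha}-1\Big)\Big]\le\exp\Big(\alpha(1+\alpha)^2\gamma^2\binom{q_i}2\Big),
\]
by \eqref{eq:renyi}. If each such power is divided by the right side, the partial products form a supermartingale. The bound on the pair count then gives
\[
\E^*_x\Lambda^{1+\alpha}\le\exp\big(\alpha(1+\alpha)^2(1-\nu)\lambda\big)\le e^{\alpha(1-2\alpha)\lambda},
\]
where we used $(1+\alpha)^2(1-5\alpha)\le1-2\alpha$.

Let $\mathcal F_x$ be the event that the list contains $\omega_0+x$. H\"older's inequality gives
\[
\mathbb P_x(\mathcal F_x)\le\big(e^{(1-2\alpha)\lambda}\,\mathbb P_x^*(\mathcal F_x)\big)^{\alpha/(1+\alpha)} .
\]
The list has at most $T$ entries, so the numbers $\mathbb P_x^*(\mathcal F_x)$ sum to at most $T$ over each class. Their average over $X$ is therefore at most $Te^{-(1-\alpha)\lambda}$. By concavity, the average of $\mathbb P_x(\mathcal F_x)$ over $X$ is at most $(Te^{-\alpha\lambda})^{\alpha/(1+\alpha)}$, which is negligible.

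Altogether, the true success probability is at most $4\lambda^{K_0-K}$ plus a negligible term. Since $K$ is arbitrary and $c$ does not depend on it, the theorem follows.
\qquad\endproof

Theorem~\ref{thm:sharp}(a) is now immediate. For large $N$ we have $a\le c$ and $q\le c/a$, and $(1-\nu)m^*$ linked samples give at most $(1-\nu)\lambda/a^4$ pairs.

{\em Proof of the lower bounds in Theorem~{\rm\ref{thm:general}}.}
Take $c$ from Theorem~\ref{thm:lower} with $\nu=1/2$, and put $c'=c^2/3$. With probability $1-o(1)$, the signal \eqref{eq:test} has distinct frequencies $\omega_j$ and satisfies
\[
\|S\|^2=\rho(1+Ba^2),\qquad \hat S(\omega_j)=\rho a,\qquad \hat S(\omega)=0\ \text{ for all other }\omega,
\]
each up to the negligible error $|G|^{-1/3}$. Indeed, given distinct $\omega_j$, the right sides are the expectations, and the values $S(t)$ are independent and subgaussian with a polynomial parameter. Chebyshev's inequality handles the norm. The subgaussian tail bound and a union bound over $G$ handle the coefficients.

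For (a), take $B=1$, $a=c$ and $\rho=3\eta/c^2\le1$. Then $\gamma=3\eta$ and $c/(a\rho)=c'/\eta$. The mode carries a fraction $3\eta/(1+c^2)\ge3\eta/2$ of the energy, up to a negligible error, so it is $\eta$-significant. By Theorem~\ref{thm:lower}, an algorithm that finds it with $m$ linked samples must have $mq/2\ge\lambda/(18\eta^2)$.

For (b), take $a=c/\sqrt B$ and $\rho=3\epsilon/c^2\le1$. Then $\gamma=3\epsilon/B$ and $c/(a\rho)=c'\sqrt B/\epsilon$. Suppose that $R$ uses none of the $\omega_j$. Up to negligible errors, its excess squared error is at least $B\rho^2a^2=3\epsilon\rho$, while $\epsilon\|S\|^2\le2\epsilon\rho$. So \eqref{eq:add} forces $R$ to contain some $\omega_j$, and Theorem~\ref{thm:lower} gives $mq/2\ge B^2\lambda/(18\epsilon^2)$.
\qquad\endproof

\subsection{Group Testing with Large Digits}\label{sec:digits}

Both of our algorithms find a frequency one digit at a time. As in \cite{HIKP}, we use a large base, so that making each digit reliable costs no extra logarithm.

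Let $H\ge\lambda$ be a polynomially bounded integer. The \emph{probes} are the vectors $H^j\mathbf e_l\in G$, where $\mathbf e_1,\dots,\mathbf e_d$ are the coordinate vectors and $0\le j<\lceil\log_HN\rceil$. For large $N$ they are nonzero, and their number is
\begin{equation}\label{eq:probes}
d\lceil\log_HN\rceil=(1+o(1))\lambda/\ln H\le\lambda .
\end{equation}

\begin{lemma}\label{lem:digits}
If $\omega\cdot v/N\in\T$ is known to within $1/(4H)$ for every probe $v$, then $\omega$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Fix a coordinate $l$. The probe $\mathbf e_l$ gives a real number within $1/(4H)$ of a real representative $y$ of $\omega_l/N$. Suppose that $y$ is known to within $H^{-j}/4$. Then $H^jy$ is known to within $1/4$, and the probe $H^j\mathbf e_l$ gives it modulo $1$ to within $1/(4H)\le1/8$. The nearest representative is the correct one, so $y$ is now known to within $H^{-j-1}/4$. The final error is at most $1/(4N)$, and rounding gives $\omega_l$.
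\qquad\end{proof}

\subsection{Locate One Mode in White Noise}\label{sec:white}

\begin{algorithm}\label{alg:white} {\sc Average Periodograms}\\
Put $\beta=\nu/100$, $H=\lceil(q\lambda)^{2/\beta^2}\rceil$, $L=\lceil2H/\beta\rceil$ and
$n=\big\lceil(1+10\beta)\ln H\big/\big(\binom q2a^4\big)\big\rceil$.
For each probe $v$, do the following.
\begin{enumerate}
\item Read $n$ windows. Each has a pattern $k_1v,\dots,k_qv$, where the integers $k_j$ are drawn afresh, independently and uniformly from $[(j-1)L,jL)$.
\item For each window, and each $\theta$ in a uniform grid of $\lceil4qL/\beta\rceil$ points of $\T$, compute
\[
Y(\theta)=\frac1q\sum_{i\ne j}y_i\overline{y_j},\qquad y_j=S(t+k_jv)\,e(-k_j\theta).
\]
\item Estimate $\omega_1\cdot v/N$ by the grid point with the largest average of $Y$.
\end{enumerate}
Combine the estimates by Lemma~{\rm\ref{lem:digits}}.
\end{algorithm}

{\em Proof of Theorem~{\rm\ref{thm:sharp}(b)}.}
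The algorithm is nonadaptive and takes polynomial time. By \eqref{eq:probes} it reads $(1+10\beta+o(1))m^*$ samples. The points of a pattern are distinct because $qL<N$. Windows overlap with negligible probability, so we may treat their noise as independent.

Fix $\omega_1$ and a probe $v$. Put $\theta_0=\omega_1\cdot v/N$ and $\Delta=(q-1)a^2$. Given $t$ and the $k_j$, the vector $y$ is a standard complex Gaussian vector plus the mean $u$, where $u_j=a\chi_{\omega_1}(t)e(k_j(\theta_0-\theta))$. Hence
\[
\E Y(\theta)=\frac{a^2}q\sum_{i\ne j}\E\,e\big((k_i-k_j)(\theta_0-\theta)\big).
\]
At the grid point nearest to $\theta_0$, every term of the sum has real part at least $1-\beta$, so $\E Y\ge(1-\beta)\Delta$. Call $\theta$ \emph{far} if $|\theta-\theta_0|_\T>1/(4H)$. At a far point, $|D_L(\theta_0-\theta)|\le2H/L\le\beta$, so $\E Y\le\beta\Delta$.

Write $Y=y^*\Phi y$, where $\Phi$ has zero diagonal and all other entries $1/q$. Then $\operatorname{tr}\Phi=0$, the operator norm of $\Phi$ is at most $1$, and $\kappa=\operatorname{tr}\Phi^2=(q-1)/q\ge1/2$. For real $b$ with $|b|\le qa^2=o(1)$, Gaussian integration gives
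\begin{align*}
\ln\E[e^{bY}\mid t,k_1,\dots,k_q]&=-\ln\det(I-b\Phi)+b\,u^*\Phi(I-b\Phi)^{-1}u\\
&=\kappa b^2/2+b\,u^*\Phi u+O(b^2qa^2).
\end{align*}
Since $|u^*\Phi u|\le qa^2$, averaging over $t$ and the $k_j$ with Hoeffding's lemma yields
\[
\ln\E e^{b(Y-\E Y)}\le(1+o(1))\kappa b^2/2 .
\]
Take $b=\pm x\Delta/\kappa=\pm xqa^2$ with $0<x\le1$, and note that $\Delta^2/(2\kappa)=\binom q2a^4$. By Chernoff's bound, the average over $n$ windows deviates from $\E Y$ by $x\Delta$ or more in a given direction with probability at most
\[
\exp\Big(-(1-o(1))\,x^2n\binom q2a^4\Big)\le H^{-(1-o(1))(1+10\beta)x^2}.
\]

We compare the averages with $(1-2\beta)\Delta$. With $x=\beta$, the nearest grid point fails to exceed this level with probability at most $H^{-\beta^2}\le\lambda^{-2}$. With $x=1-3\beta$, a given far point reaches it with probability at most $H^{-1-2\beta}$, because $(1+10\beta)(1-3\beta)^2>1+3\beta$. There are $O(qH/\beta^2)$ grid points, so a far point is chosen with probability $O(\lambda^{-2})$. A union bound over the probes and Lemma~\ref{lem:digits} finish the proof.
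\qquad\endproof

\subsection{Extension to Arbitrary Signals}\label{sec:general}

For an arbitrary signal we isolate with a long box-car filter in a random direction, as in \cite{GGIMS,ZGSD}, but we never evaluate this filter. We only estimate the autocorrelation of its output, from a few random taps at a time. For two taps, this use of products of samples goes back to \cite{GL,KM}.

Let $2\le q\le1/\eta$. Put
\[
q'=\lfloor q/2\rfloor,\qquad L=H=\lceil\lambda/\eta\rceil^4,\qquad n_0=\lceil10^8/(\eta q')^2\rceil,\qquad n_1=\lceil96\ln H\rceil .
\]

\begin{algorithm}\label{alg:general} {\sc Locate the Significant Modes}\\
Draw $u\in G$ uniformly. Carry out the following computations for every multiple $\theta\in\T$ of $1/(8L)$, using the same random choices and samples for all $\theta$. Steps 1 and 2 are subroutines.
\begin{enumerate}
\item To compute a correlation $C_\theta(s)$, average $n_0$ independent copies of
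\[
\Big(\frac1{q'}\sum_{j=1}^{q'}S(t+s+k_j'u)e(-k_j'\theta)\Big)\,
\overline{\Big(\frac1{q'}\sum_{j=1}^{q'}S(t+k_ju)e(-k_j\theta)\Big)} .
\]
The $k_j$ and $k_j'$ are independent uniform integers in $[0,L)$. Each copy uses one window, in which repeated points are read once.
\item To measure the phase at $b\in G$, draw $s\in G$ uniformly. Let $Z_\theta(b)$ be $C_\theta(s+b)\overline{C_\theta(s)}$ divided by its modulus, or $1$ if this product vanishes.
\item For each probe $v$, draw $n_1$ independent uniform integers $k\in[0,8H)$ and measure $Z_\theta(kv)$ for each. Among the multiples $y\in\T$ of $1/(256H)$, select one that maximizes the average of $\operatorname{Re}\big(Z_\theta(kv)e(-ky)\big)$.
\item Apply the procedure of Lemma~{\rm\ref{lem:digits}} to the selected values, and add the result to the list.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:general}
Algorithm~{\rm\ref{alg:general}} is a nonadaptive polynomial-time $q$-window algorithm that reads $O(\lambda/(\eta^2q))$ samples. For every nonzero signal, its list contains all $\eta$-significant frequencies with probability $1-o(1)$.
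\end{lemma}

\begin{proof}
By \eqref{eq:probes} there are $O(\lambda)$ phase measurements. Each reads at most $4q'n_0=O(1/(\eta^2q))$ samples. The algorithm is invariant under scaling, so we assume that $\|S\|=1$.

\emph{Isolation.} Let $\omega$ be significant, and let $\theta$ be the grid point nearest to $\omega\cdot u/N$. Define
\[
F(t)=\frac1L\sum_{k=0}^{L-1}S(t+ku)e(-k\theta),\qquad\text{so that}\qquad
\hat F(\omega')=\hat S(\omega')D_L(\omega'\cdot u/N-\theta).
\]
Then $\mathcal E=|\hat F(\omega)|^2\ge\eta\cos^2(\pi/8)\ge\eta/2$.

For $\omega'\ne\omega$, the product $(\omega'-\omega)\cdot u$ is uniform in $\Z_N$. So $|(\omega'-\omega)\cdot u/N|_\T\ge L^{-1/2}$ except with probability at most $3L^{-1/2}$, and then $|D_L(\omega'\cdot u/N-\theta)|^2\le1/L$. The expected energy of $F$ outside $\omega$ is therefore at most $4L^{-1/2}\le4\eta^2/\lambda^2$. There are at most $1/\eta$ significant frequencies. By Markov's inequality and a union bound, with probability $1-O(\lambda^{-2})$ this outside energy is at most $\eta/400\le\mathcal E/200$ for each of them. Fix such a $u$.

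\emph{Correlations.} For a fixed $s$, the product in step 1 has mean
\[
\E_t\,F(t+s)\overline{F(t)}=\sum_{\omega'}|\hat F(\omega')|^2\chi_{\omega'}(s),
\]
which is within $\mathcal E/200$ of $\mathcal E\chi_\omega(s)$. When $s$ is uniform, the points $t$ and $t+s$ are independent, and so are the two factors of the product. Each factor has mean square at most
\[
\|F\|^2+1/q'\le4\mathcal E/(\eta q').
\]
The variance of $C_\theta(s)$ given $s$, averaged over $s$, is thus at most $16\cdot10^{-8}\mathcal E^2$. By Chebyshev's inequality, $|C_\theta(s)/\mathcal E-\chi_\omega(s)|\le0.01$ with probability at least $0.99$.

In step 2 both $s$ and $s+b$ are uniform. So $|Z_\theta(b)-\chi_\omega(b)|\le0.04$ with probability at least $0.98$, and hence $\E|Z_\theta(b)-\chi_\omega(b)|\le0.1$ for every $b$.

\emph{Digits.} The average in step 3 has mean within $0.1$ of $\operatorname{Re}D_{8H}(\omega\cdot v/N-y)$. This kernel value is at least $0.99$ at the grid point nearest to $\omega\cdot v/N$. It is at most $1/4$ when $|\omega\cdot v/N-y|_\T>1/(4H)$.

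Given $u$, the measurements are independent. By Hoeffding's inequality, an average deviates from its mean by more than $1/4$ with probability at most $2e^{-n_1/32}\le2H^{-3}$. There are at most $256H\lambda/\eta\le256H^2$ triples $(y,v,\omega)$, so with probability $1-o(1)$ no such deviation occurs. The nearest grid point then scores at least $0.64$, and every point farther than $1/(4H)$ scores at most $0.6$. Lemma~\ref{lem:digits} returns $\omega$.
\qquad\end{proof}

{\em Proof of the upper bounds in Theorem~{\rm\ref{thm:general}}.}
Part (a) is Lemma~\ref{lem:general}. For (b), the zero signal is trivial, so normalize $\|S\|=1$. Run Algorithm~\ref{alg:general} with $\eta=\epsilon/(2B)$, for which $q\le1/\eta$. Pad the list so that it has at least $B$ distinct entries.

For uniform $t$, the variable $S(t)\overline{\chi_\omega(t)}$ has mean $\hat S(\omega)$ and variance at most $1$. Apply the median of means to its real and imaginary parts, as in \cite[\S3.2]{ZGSD}. The list has polynomial length, so one set of $O(B\epsilon^{-2}\log\lambda)$ single samples estimates all listed coefficients to within $\zeta=\epsilon/(20\sqrt B)$, with probability $1-o(1)$. Let $R$ consist of the $B$ terms with the largest estimates.

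Match each frequency $\omega$ of an optimal set of $B$ frequencies that was not selected with a distinct selected frequency $\omega'$ outside that set. If $\omega$ is not on the list, then $|\hat S(\omega)|^2<\eta$. If it is on the list, then $|\hat S(\omega)|\le|\hat S(\omega')|+2\zeta$. In both cases
\[
|\hat S(\omega)|^2-|\hat S(\omega')|^2\le\eta+4\zeta|\hat S(\omega')|+4\zeta^2 .
\]
Sum over the at most $B$ matched pairs, use the Cauchy--Schwarz inequality, and add the estimation error $B\zeta^2$. This gives
\[
\|S-R\|^2-\|S-R^B_{opt}\|^2\le B\eta+4\zeta\sqrt B+5B\zeta^2\le\epsilon .\qquad\endproof
\]

\section{Conclusion}\label{sec:conclusion}

Assuming LWE, and with parameters polynomial in $\log N$, no polynomial-time algorithm with windows of bounded size improves on the order $B^2\log N$ that was measured for RA$\ell$SFA. In the ranges of Theorem~\ref{thm:general}, windows of $q$ points save a factor of order $q$ and no more. For one weak mode in white noise and $q=o(1/a)$, averaging periodograms is optimal among polynomial-time $q$-window algorithms, including the leading constant.

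Several cases remain open. The mixture \eqref{eq:mix} requires the first-order weights, whose expected sum is of order $qa\rho$, to total less than one. For this reason the lower bound for white noise stops at $q\approx1/a$, although the analysis of Algorithm~\ref{alg:white} needs only $qa^2\to0$. For the same reason, Theorem~\ref{thm:general}(b) leaves the sizes between $\sqrt B/\epsilon$ and $B/\epsilon$ undecided, whereas part (a) continues until the cost is linear in $1/\eta$.

The hard signals are noisy, and we prove nothing about exactly sparse ones. The results are also asymptotic, so they do not predict the timings at the signal lengths tested in \cite{ZGSD}.

\begin{thebibliography}{99}

\bibitem{AKPW} {\sc J. Alwen, S. Krenn, K. Pietrzak, and D. Wichs}, {\em Learning with rounding, revisited}, in Proc. CRYPTO, 2013.

\bibitem{BLLSS} {\sc S. Bai, A. Langlois, T. Lepoint, D. Stehl\'e, and R. Steinfeld}, {\em Improved security proofs in lattice-based cryptography: using the R\'enyi divergence rather than the statistical distance}, in Proc. ASIACRYPT, 2015.

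\bibitem{BR} {\sc Q. Berthet and P. Rigollet}, {\em Complexity theoretic lower bounds for sparse principal component detection}, in Proc. COLT, 2013.

\bibitem{BC} {\sc P. R. Brady and T. Creighton}, {\em Searching for periodic sources with LIGO. II. Hierarchical searches}, Phys. Rev. D, 61 (2000), 082001.

\bibitem{BLPRS} {\sc Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehl\'e}, {\em Classical hardness of learning with errors}, in Proc. STOC, 2013.

\bibitem{CL} {\sc M. Cheraghchi and J. Lyu}, {\em A nonadaptive sparse Fourier transform in every dimension}, arXiv:2611.25334, 2026.

\bibitem{ELMM} {\sc Y. C. Eldar, J. Li, C. Musco, and C. Musco}, {\em Sample efficient Toeplitz covariance estimation}, in Proc. SODA, 2020.

\bibitem{GLS} {\sc S. D. Galbraith, J. Laity, and B. Shani}, {\em Finding significant Fourier coefficients: clarifications, simplifications, applications and limitations}, arXiv:1607.01842, 2016.

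\bibitem{GGIMS} {\sc A. C. Gilbert, S. Guha, P. Indyk, S. Muthukrishnan, and M. Strauss}, {\em Near-optimal sparse Fourier representations via sampling}, in Proc. STOC, 2002.

\bibitem{GMS} {\sc A. C. Gilbert, S. Muthukrishnan, and M. Strauss}, {\em Improved time bounds for near-optimal sparse Fourier representations}, in Proc. SPIE Wavelets XI, 2005.

\bibitem{GL} {\sc O. Goldreich and L. A. Levin}, {\em A hard-core predicate for all one-way functions}, in Proc. STOC, 1989.

\bibitem{GKPV} {\sc S. Goldwasser, Y. T. Kalai, C. Peikert, and V. Vaikuntanathan}, {\em Robustness of the learning with errors assumption}, in Proc. Innovations in Computer Science, 2010.

\bibitem{HIKP} {\sc H. Hassanieh, P. Indyk, D. Katabi, and E. Price}, {\em Nearly optimal sparse Fourier transform}, in Proc. STOC, 2012; arXiv:1201.2501.

\bibitem{Kap} {\sc M. Kapralov}, {\em Sample efficient estimation and recovery in sparse FFT via isolation on average}, in Proc. FOCS, 2017; arXiv:1708.04544.

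\bibitem{KM} {\sc E. Kushilevitz and Y. Mansour}, {\em Learning decision trees using the Fourier spectrum}, SIAM J. Comput., 22 (1993), pp.~1331--1348.

\bibitem{Mansour} {\sc Y. Mansour}, {\em Randomized interpolation and approximation of sparse polynomials}, SIAM J. Comput., 24 (1995), pp.~357--368.

\bibitem{PW} {\sc E. Price and D. P. Woodruff}, {\em $(1+\epsilon)$-approximate sparse recovery}, in Proc. FOCS, 2011.

\bibitem{Regev} {\sc O. Regev}, {\em On lattices, learning with errors, random linear codes, and cryptography}, J. ACM, 56 (2009), article 34.

\bibitem{ZGSD} {\sc J. Zou, A. Gilbert, M. Strauss, and I. Daubechies}, {\em Theoretical and experimental analysis of a randomized algorithm for sparse Fourier transform analysis}, J. Comput. Phys., 211 (2006), pp.~572--595; arXiv:math/0411102.

\end{thebibliography}

\end{document}
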